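\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vo}{\boldsymbol{o}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\wopt}{\vw_{\rm opt}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\title{High-Accuracy Limits of Synchronous Federated Learning from Layer-Wise Partial Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

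\begin{document}
\maketitle

\begin{abstract}
A deadline in synchronous federated learning (FL) interrupts backpropagation at slow users, leaving them with gradients of the last layers only. Straggler-aware layer-wise FL (SALF) aggregates these partial gradients, with an $O(1/t)$ guarantee whose constant grows with the number of layers $L$. We determine how far any server can improve on this when gradients are exact and the model has $m$ parameters. For Lipschitz strongly convex objectives, arbitrary layer sizes and an arbitrary depth distribution, a high accuracy $\varepsilon$ takes $m\Lambda\ln(1/\varepsilon)$ rounds, up to factors logarithmic in $m$ and in the number of users. Here users may also report their loss, and the slowdown $\Lambda$ is explicit. For equal layers and the uniform depths of SALF, it is of order $\min\{L,\sqrt m\}$. When $L\le\sqrt m$, discarding all stragglers is therefore nearly optimal, although a user computes half of its gradient on average. The lower bound extends to smooth objectives when models are broadcast with finite precision. Least squares behaves in the opposite way. There we find the exact optimum: with wide layers, partial gradients reduce the number of rounds from about $(L+1)m$ to about $(1+1/L)m$.
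\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) fits a model to data that remains on edge devices \cite{mcmahan}. A server repeatedly broadcasts the model and collects gradients computed by the users. Since devices differ in speed, rounds are often closed by a deadline, and the users that miss it, called \emph{stragglers}, are ignored \cite{bonawitz}.

Lang, Cohen and Shlezinger \cite{salf} observed that a straggler usually holds something useful at the deadline, because backpropagation produces the gradients of the last layers first. Their straggler-aware layer-wise FL (SALF) averages each layer over the users that reached it. For uniformly distributed depths they prove an $O(1/t)$ error bound, whose straggler term grows at least linearly in the number of layers $L$ and remains present when gradients are exact. Later work optimizes the deadlines and batch sizes \cite{adel}, and convergence guarantees for other nested layer updates appear in \cite{embracing,rpt,dropmuon}. These are analyses of particular algorithms. They leave open whether depth must slow down every server, and how much the partial gradients can be worth.

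Existing lower bounds do not answer these questions at high accuracy. Minimizing a convex function of $m$ variables takes order $m\ln(1/\varepsilon)$ full gradients \cite{ny,bgp}. With equal layers, placing such an instance in the first $l$ layers gives a problem of dimension $lm/L$ that is observed in a fraction $l/(L+1)$ of the rounds. The depth cancels, and the bound stays at order $m\ln(1/\varepsilon)$. The bounds for sampled coordinates in \cite{acharya} concern noisy gradients. Nearly quadratic bounds are known when a reply consists of a few bits of first-order information \cite{bkm}. Closest to our work, Kerger \cite{kerger} proved that deterministic algorithms need $\Omega(m^2/\ln m)$ exact function values, and Zhang \emph{et al.} \cite{zhang} proved this for randomized algorithms. Their oracles return no gradient entries, whereas a SALF user returns $m/2$ exact entries per round on average.

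In this work we characterize the high-accuracy round complexity of layer-wise FL, up to logarithmic factors, for all layer sizes and depth distributions. Under uniform depths and equal layers it is $m\min\{L,\sqrt m\}\ln(1/\varepsilon)$. This exceeds the classical bound by a polynomial factor, and for $L\le\sqrt m$ it is attained by a server that ignores the stragglers. We then exhibit a class on which partial gradients are as valuable as they could be. For least squares we give a necessary and sufficient condition on the realized depths for recovering the optimum. It implies that partial gradients are asymptotically as good as full ones when the layers are wide. Table~\ref{tbl} summarizes both results.

The building block of our hard instances is a variant of the max-affine family of Kerger \cite{kerger}, whose minimizer encodes the average of many hidden rows. We confine the rows to the first few coordinates and show that they withstand three kinds of information at once: exact losses, all the remaining gradient entries, and occasional full gradients. We then nest copies of the block at decreasing scales, an idea that goes back to Nemirovski and Yudin \cite{ny}.

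Section~\ref{sec:model} describes the model. Section~\ref{sec:main} gives an algorithm and the lower bounds, Section~\ref{sec:ls} studies least squares, and Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

Vectors are written in boldface, $\|\cdot\|$ is the Euclidean norm, $\ve_i$ is the $i$th standard basis vector, and $\cB_R$ is the closed ball of radius $R$ about the origin of $\R^m$.

\begin{table}[t]
\caption{Rounds for uniform depths and equal layers. The first row omits $\ln(1/\varepsilon)$ and factors of order $\ln m$ and $\ln 2U$. The second is the leading term for wide layers.}
\label{tbl}
\centering
\begin{tabular}{l|c|c|c}
\hline
 & No & Stragglers & Best use of\\
 & stragglers & dropped & stragglers\\
\hline
Strongly convex & $m$ & $mL$ & $m\min\{L,\sqrt m\}$\\
Least squares & $m$ & $(L+1)m$ & $(1+1/L)m$\\
\hline
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}
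We first describe the learning task and the servers that we allow, and then the replies that users produce under a deadline.

\subsection{Federated Learning}
Each of $U$ users holds a convex objective $F_u:\R^m\to\R$, and the server seeks a minimizer $\wopt$ of
\[
F(\vw)=\frac1U\sum_{u=1}^U F_u(\vw).
\]
The coordinates are divided into $L$ consecutive nonempty layers. We write $M_l$ for the number of parameters in layers $1,\dots,l$, so that $M_0=0$ and $M_L=m$. Backpropagation at user $u$ evaluates a fixed measurable choice $\vg_u(\vw)$ of subgradient of $F_u$. An \emph{instance} consists of the objectives and these choices. Put $\vg=\frac1U\sum_u\vg_u$.

In round $t$ the server broadcasts one model $\vw_t\in\cB_2$, and after $T$ rounds it outputs $\hat\vw\in\cB_2$. Each is an arbitrary measurable function of the earlier replies and a private random seed. Memory and computation at the server are unrestricted.

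\subsection{System Heterogeneity}
As in \cite{salf}, user $u$ reaches a depth $d_t^u\in\{1,\dots,L+1\}$ in round $t$. It reports $d_t^u$ and layers $d_t^u,\dots,L$ of $\vg_u(\vw_t)$, with no layers when $d_t^u=L+1$. It is a straggler if $d_t^u>1$.

In Section~\ref{sec:main} the user also reports the loss $F_u(\vw_t)$, which is available after the forward pass. Allowing this only strengthens the lower bounds.

\section{Round Complexity of Layer-Wise FL}\label{sec:main}
Let $q_l=\prob[d_t^u\le l]$. Our bounds are governed by the \emph{slowdown}
\begin{equation}\label{eq:Lambda}
\Lambda=\min_{1\le l\le L+1}\Big(M_{l-1}+\frac1{q_l}\Big),
\end{equation}
where $1/0=\infty$. Subsection~\ref{ssec:alg} gives a server that pays this factor, Subsection~\ref{ssec:analysis} shows that every server must, and Subsection~\ref{ssec:disc} interprets the result.

\subsection{Wait-and-Probe Algorithm}\label{ssec:alg}
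The server can obtain a missing gradient entry in two ways. It can repeat the broadcast until backpropagation reaches that entry, or it can spend one round on a finite difference of the loss. Waiting for layer $l$ and probing all earlier coordinates takes $M_{l-1}+1/q_l$ rounds on average for one user, which explains \eqref{eq:Lambda}.

Algorithm~\ref{alg} feeds the completed gradients to the center-of-gravity method \cite{levin,newman}. Its other ingredients are also known: differences are taken at a random point to handle kinks \cite{lsv}, and the output is formed from an accuracy certificate \cite{nor}. For a target $\varepsilon\in(0,1)$ it uses
\begin{equation}\label{eq:par}
\theta=\frac{\varepsilon}{10},\quad N=\Big\lceil 3m\ln\frac1\theta\Big\rceil,\quad S=\Big\lceil\frac{12Nm}{\theta}\Big\rceil,
\end{equation}
and any grid spacing $0<h\le\theta/(S\sqrt m)$.

\begin{algorithm}[t]
\caption{Wait-and-probe cutting planes}\label{alg}
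Let $l$ attain \eqref{eq:Lambda}, and let $\mathcal K_0=\cB_1$\;
\For{$j=1,\dots,N$}{
Let $\vc_j$ be the centroid of $\mathcal K_{j-1}$. Set $\vz_j=h(\lfloor\vc_j/h\rfloor+\boldsymbol\xi_j)$, with $\boldsymbol\xi_j$ uniform on $\{0,\dots,S-1\}^m$\;
\emph{Wait:} broadcast $\vz_j$ until each user has reported a depth of at most $l$ at least once. Copy layers $l,\dots,L$ of $\vg(\vz_j)$ into $\hat\vg_j$\;
\emph{Probe:} for each $i\le M_{l-1}$, broadcast $\vz_j+h\ve_i$ and set entry $i$ of $\hat\vg_j$ to $(F(\vz_j+h\ve_i)-F(\vz_j))/h$\;
Set $\mathcal K_j=\{\vw\in\mathcal K_{j-1}:\hat\vg_j^\top(\vw-\vc_j)\le0\}$\;}
Find a probability vector $\boldsymbol\lambda$ that minimizes $\max_{\vw\in\cB_1}\sum_j\lambda_j\hat\vg_j^\top(\vz_j-\vw)$\;
\KwResult{A point of $h\mathbb Z^m$ nearest to $\sum_j\lambda_j\vz_j$.}
\end{algorithm}

When $l=1$, the algorithm reads neither losses nor partial gradients, so it is a drop-stragglers scheme.

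\subsection{Analysis}\label{ssec:analysis}
\subsubsection{Assumptions}
We work under the following conditions.
\begin{enumerate}[label={\em A\arabic*}]
\item\label{A1} Each $F_u$ is $\rho_c$-strongly convex, and $\wopt\in\cB_1$.
\item\label{A2} The subgradients of each $F_u$ on $\cB_2$ have norm at most $G$.
\item\label{A3} The depths are i.i.d.\ over users and rounds, independently of the instance and the seed. The server knows their distribution.
\end{enumerate}
The gradient bound is imposed on a ball because a strongly convex function cannot satisfy it on all of $\R^m$. Together, \ref{A1} and \ref{A2} force $\rho_c\le G/2$. We fix any $0<\rho_c\le G/4$. Smoothness, which \cite{salf} also assumes, is added in Corollary~\ref{cor:smooth}.

Let $T^\star(\varepsilon)$ be the least $T$ for which some server achieves $F(\hat\vw)-F(\wopt)\le\varepsilon G$ with probability at least $2/3$ on every instance.

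\subsubsection{The Slowdown}
We call the case $q_l=l/(L+1)$, $M_l=lm/L$ the \emph{uniform model}. It is the depth distribution of \cite{salf} with layers of equal size.

\begin{lemma}\label{lem:Lambda}
Always $1\le\Lambda\le m+1$. If $q_l=l/(L+1)$ and $M_1\ge L$, then $\Lambda=L+1$, attained at $l=1$. In the uniform model,
\[
\min\{L+1,\sqrt{2m}\}\le\Lambda\le\min\{L+1,3\sqrt m\}.
\]
\end{lemma}
\begin{IEEEproof}
Every term of \eqref{eq:Lambda} is at least $1$, and the last is $m+1$. For uniform depths the first term is $L+1$ and the others are at least $M_1+1$. In the uniform model, a term with $l\ge2$ is at least $lm/(2L)+L/l\ge\sqrt{2m}$, and the term with $l=\lceil L/\sqrt m\rceil$ is at most $\sqrt m+2\sqrt m$.
\end{IEEEproof}

\subsubsection{Hard Instances}
Let $m\ge8$, and let $l_0$ be the layer that contains coordinate $\lceil\Lambda/3\rceil$. Put $k=\min\{M_{l_0},\lfloor m/2\rfloor\}$ and $n=m-k$. Since $M_{l_0-1}<\Lambda/3$ and $\lceil\Lambda/3\rceil\le\lfloor m/2\rfloor$, we have
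\begin{equation}\label{eq:k}
q_{l_0}\le\frac{3}{2\Lambda},\qquad \frac{\max\{\Lambda,M_1\}}3\le k\le\frac m2\le n.
\end{equation}
Write $\vz=(\vx,\vy)\in\R^k\times\R^n$. Call round $t$ \emph{exposing} if $d_t^1\le l_0$. In any other round, user $1$ reports no derivative with respect to $\vx$.

Let $B\in\R^{n\times k}$ have i.i.d.\ entries uniform on $[-1,1]$, with rows $\vb_i$ and average row $\bar\vb$. For a scale $\beta\ge2\sqrt m$, define
\begin{align}
\va_i&=\big(\vb_i,\ \beta(\ve_i-\tfrac1n\boldsymbol 1)\big),\notag\\
H(\vz)&=\max_{i\le n}\va_i^\top\vz+\psi(\vz)+\tfrac12\|\vz\|^2.\label{eq:H}
\end{align}
Here $\psi$ is the Huber function, equal to $\frac12\|\vz\|^2$ on $\cB_{\sqrt m}$ and to $\sqrt m\|\vz\|-m/2$ elsewhere. Thus $H-\frac12\|\cdot\|^2$ is convex and $K$-Lipschitz with $K=2\beta$. As a subgradient of $H$ we choose $\va_i+\nabla\psi(\vz)+\vz$, where $i$ is the smallest maximizing index. We will use the two points
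\[
\vv=(-\bar\vb/2,\ \boldsymbol 0),\qquad \vo=\big(-\bar\vb/2,\ B\bar\vb/(2\beta)\big).
\]

The average of the $\va_i$ is $-2\vv$. Bounding the maximum in \eqref{eq:H} by the average gives
\begin{equation}\label{eq:Hlow}
H(\vz)\ge-\|\vv\|^2+\tfrac12\|\vz-\vv\|^2+D(\vz),
\end{equation}
where $D(\vz)=\psi(\vz)-\vv^\top\vz+\frac12\|\vv\|^2$. The function $D$ is convex and equals $\frac12\|\vz-\vv\|^2$ on $\cB_{\sqrt m}$. As $\|\vv\|\le\sqrt m/2$, it is nonnegative everywhere. At $\vo$ all the pieces tie, with $\va_i^\top\vo=-2\|\vv\|^2$. Since $\psi\le\frac12\|\cdot\|^2$ and $\vo-\vv$ is orthogonal to $\vv$,
\begin{equation}\label{eq:Hup}
H(\vo)\le-\|\vv\|^2+\|\vo-\vv\|^2.
\end{equation}
For large $\beta$, minimizing $H$ therefore requires estimating $\bar\vb$.

The information available about $B$ is captured by the following \emph{row game}. In round $t$ a randomized player chooses $\vz_t=(\vx_t,\vy_t)\in\R^m$. It is told $d_t^1$, the smallest $i$ that maximizes $\va_i^\top\vz_t$, and the number $\vb_i^\top\vx_t$. We say that row $i$ is \emph{named}. In an exposing round the player is also told $\vb_i$. These answers determine $H(\vz_t)$ and layers $d_t^1,\dots,L$ of its subgradient.

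\begin{lemma}[Hidden rows]\label{lem:row}
Consider $T<m^2$ rounds of the row game and an integer $0\le s\le k/2$. Call a row \emph{light} if it is named at most $s$ times and never in an exposing round. Then
\begin{equation}\label{eq:light}
\frac1n\sum_{i=1}^n\prob[i\text{ is not light}]\le\frac{2T}{m}\Big(\frac1{s+1}+\frac3{2\Lambda}\Big).
\end{equation}
Moreover, fix $i$ and $\eta>0$, and let $\hat\vb$ be any function of the seed, the answers and the rows other than $\vb_i$. Then
\begin{equation}\label{eq:ball}
\prob\big[i\text{ is light},\ \|\hat\vb-\vb_i\|\le\eta\big]\le m^{2s}\Big(\frac{12\eta}{\sqrt k}\Big)^{k-s}.
\end{equation}
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:row}. \end{IEEEproof}

To make the server play this game repeatedly, we hide a fresh copy of $H$ near the minimizer of the previous one. Set
\begin{equation}\label{eq:const}
\delta=\frac1{384m^5},\quad \beta=\frac{8m^2}{\delta},\quad K=2\beta,\quad r=\frac{\delta^2}{32K^2}.
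\end{equation}
Draw independent matrices $B_1,\dots,B_J$, with associated $H_j,\vv_j,\vo_j$. Starting from $f_{J+1}=\frac12\|\cdot\|^2$, define
\begin{align*}
\phi_j(\vz)&=-\|\vv_j\|^2+\frac{\delta^2}{8}+r^2f_{j+1}\Big(\frac{\vz-\vo_j}{r}\Big),\\
f_j(\vz)&=\max\{H_j(\vz),\phi_j(\vz)\}.
\end{align*}
Where $H_j\ge\phi_j$, the chosen subgradient of $f_j$ is that of $H_j$. Elsewhere it is $r$ times that of $f_{j+1}$ at $(\vz-\vo_j)/r$.

\begin{lemma}[Nesting]\label{lem:nest}
Write $\Delta_j=f_j-\min f_j$. For all choices of the matrices and all $j\le J$:
\begin{enumerate}[label=(\roman*)]
\item $f_j-\frac12\|\cdot\|^2$ is convex and $K$-Lipschitz, and $f_j(\boldsymbol 0)\in[0,1]$.
\item If $\|\vz-\vv_j\|\ge\delta$, then $\phi_j(\vz)<H_j(\vz)$ and $\Delta_j(\vz)\ge\delta^2/2$.
\item $\Delta_j(\vz)\ge r^2\Delta_{j+1}((\vz-\vo_j)/r)$ for every $\vz$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:nest}. \end{IEEEproof}

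\subsubsection{Complexity Bounds}
The two lemmas lead to our main result. Its first part concerns the error after about $m\Lambda$ rounds, and its second part the rate from then on.

\begin{theorem}[Lower bound]\label{thm:low}
Assume \ref{A1}--\ref{A3} and $m\ge8$, and consider any server that runs for $T$ rounds.
\begin{enumerate}[label=(\alph*)]
\item If $T\le m\Lambda/(200\ln m)$, then on some instance
\[
\E[F(\hat\vw)]-F(\wopt)\ge c\,G\,\frac{M_1+\Lambda}{U^2m^2},
\]
where $c>0$ is a universal constant.
\item If $0<\varepsilon\le U^{-2}m^{-80}$ and
\begin{equation}\label{eq:low}
T\le\frac{m\Lambda}{480}\Big\lfloor\frac{\ln(1/(\varepsilon U^2))}{80\ln m}\Big\rfloor,
\end{equation}
then on some instance $\prob[F(\hat\vw)-F(\wopt)\le\varepsilon G]\le\frac14$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:low}. \end{IEEEproof}

\begin{theorem}[Upper bound]\label{thm:up}
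Under \ref{A1}--\ref{A3}, for every $\varepsilon\in(0,1)$,
\[
T^\star(\varepsilon)\le6(2+\ln U)\,\Lambda\,\lceil3m\ln(10/\varepsilon)\rceil.
\]
This is achieved by Algorithm~\ref{alg}, which broadcasts and outputs only points of $\cB_2\cap h\mathbb Z^m$.
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:up}. \end{IEEEproof}

Consequently there are universal constants $c_1,c_2>0$ such that, for $m\ge8$ and $\varepsilon\le U^{-4}m^{-160}$,
\begin{equation}\label{eq:both}
\frac{c_1}{\ln m}\le\frac{T^\star(\varepsilon)}{m\Lambda\ln(1/\varepsilon)}\le c_2\ln(2U).
\end{equation}
The hard instances have kinks. A server that broadcasts fixed-point models cannot distinguish them from smooth functions.

\begin{corollary}[Smooth objectives]\label{cor:smooth}
Let $m$, $\varepsilon$ and $T$ be as in Theorem~\ref{thm:low}(b). Suppose that the server broadcasts and outputs only points of $\cB_2\cap h\mathbb Z^m$, for some $h>0$. Then $\prob[F(\hat\vw)-F(\wopt)\le\varepsilon G/2]\le\frac14$ on an instance that satisfies \ref{A1}--\ref{A2} and whose objectives are $(G/4)$-strongly convex and $(\kappa G/4)$-smooth, with
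\[
\kappa=1+\frac{12m}{\min\{h^2,\varepsilon\}}.
\]
\end{corollary}
\begin{IEEEproof} See Appendix~\ref{app:smooth}. \end{IEEEproof}

For $h=\theta/(S\sqrt m)$, which suffices for Algorithm~\ref{alg}, this condition number is polynomial in $m/\varepsilon$.

\subsection{Discussion}\label{ssec:disc}
By \eqref{eq:both}, exact gradients allow the $O(1/t)$ rate of \cite{salf} to be replaced by an exponential one. The best exponent is $t/(m\Lambda)$, up to logarithmic factors, so the dependence on depth survives in the exponent. The improvement also starts late. In the uniform model Lemma~\ref{lem:Lambda} gives $(M_1+\Lambda)\Lambda\ge m$. For fixed $U$, Theorem~\ref{thm:low}(a) then shows that at $T\approx m\Lambda/(200\ln m)$ the worst-case error is still $\Omega(G/(T\ln m))$.

Under uniform depths, $\Lambda=L+1$ whenever the first layer has at least $L$ parameters. In this regime no use of the partial gradients and losses beats dropping the stragglers by more than a factor $O(\ln m\ln 2U)$ in the worst case. The reason is visible in \eqref{eq:H}. The many derivatives with respect to $\vy$ reveal only which row is active. For deeper models with equal layers the slowdown saturates, and the complexity is $m^{3/2}\ln(1/\varepsilon)$ up to the same factors.

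Our instances place the unknown function at one user. If all users instead share one objective and one subgradient rule, only the deepest reply matters. The theorems then apply with a single user and with $1-(1-q_l)^U$ in place of $q_l$.

The results have the following limits. The upper bound needs exact gradients and centroid computations, so it measures information rather than practical running time. We have not optimized the power of $m$ in Theorem~\ref{thm:low}(b), and we do not close the logarithmic gap in \eqref{eq:both}. We also leave open whether the loss reports are needed when $L>\sqrt m$, and whether Corollary~\ref{cor:smooth} holds with polynomial $\kappa$ for broadcasts of unlimited precision.

\section{Least-Squares Study}\label{sec:ls}
We now show that a factor $L$ can be gained on regularized linear regression, one of the examples named in \cite{salf}.

\subsection{Setup}
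Let $F_u(\vw)=\frac12\vw^\top A_u\vw-\vc_u^\top\vw$, where the symmetric positive definite matrices $A_u$ and the vectors $\vc_u$ are unknown. Users report depths and partial gradients only, as in SALF. Let $N_l^u$ count the rounds $t\le T$ with $d_t^u\le l$, and define the event
\[
\mathcal E_T=\{N_l^u\ge M_l+1\text{ for all }u\le U\text{ and }l\le L\}.
\]
This is a weighted form of the condition that defines parking functions \cite{parking}.

\subsection{Results}
The Hessian is symmetric, so derivatives of late layers also reveal how the gradients of early layers depend on the late parameters. Powell and Toint \cite{powell} used this kind of substitution to estimate sparse Hessians. With full gradients, order $m$ queries are known to be necessary even for approximate solutions \cite{braverman}. The next theorem gives the exact answer for truncated gradients and exact recovery.

\begin{theorem}\label{thm:ls}
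Consider the least-squares instances under \ref{A1}--\ref{A3}.
\begin{enumerate}[label=(\alph*)]
\item A server whose broadcasts are fixed in advance outputs $\wopt$ on every instance whenever $\mathcal E_T$ occurs.
\item Every server has an instance with $\prob[\hat\vw=\wopt]\le\prob[\mathcal E_T]$.
\item In the uniform model, let $\eta\in(0,1)$ and $a=\ln(2U/\eta)$. Then $\prob[\mathcal E_T]\ge1-\eta$ holds if
\[
T\ge(1+1/L)\big(m+\sqrt{2amL}+2aL\big),
\]
and only if $T\ge(1-\eta)(1+1/L)(m+1)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:ls}. \end{IEEEproof}

Without stragglers, $\mathcal E_T$ occurs exactly when $T\ge m+1$. Dropping stragglers amounts to replacing every depth above $1$ by $L+1$. By (b) and Markov's inequality, success probability $1-\eta$ then requires $T\ge(1-\eta)(L+1)(m+1)$. For $m/L\gg a$, partial gradients thus save a factor of about $L$. The remaining factor $1+1/L$ accounts only for the rounds in which a user computes nothing.

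For any distribution with $q_1>0$, fixed $L$ and $U$, and growing layers, the law of large numbers places the threshold for $\mathcal E_T$ at $(1+o(1))\max_lM_l/q_l$. In the uniform model all $L$ of these ratios coincide. The distribution assumed in \cite{salf} is therefore a boundary case: lowering any $q_l$ increases the leading term.

\section{Conclusions}\label{sec:conc}
We determined the high-accuracy round complexity of layer-wise FL up to logarithmic factors. For general strongly convex objectives, a server can do little better than complete each gradient by waiting and probing, and under uniform depths with $M_1\ge L$ it may as well drop the stragglers. For least squares with wide layers, the same replies remove almost the entire cost of straggling. A large worst-case gain from layer-wise aggregation at high accuracy must therefore rest on structure beyond convexity.

\appendices

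\section{Proof of Lemma~\ref{lem:row}}\label{app:row}
At most $T/(s+1)$ rows are named more than $s$ times, and each exposing round names one row. The expected number of rows that are not light is thus at most $T/(s+1)+q_{l_0}T$. With \eqref{eq:k} this gives \eqref{eq:light}.

For \eqref{eq:ball} we use a standard fact, which follows by induction from the independence of orthogonal Gaussian components.

\smallskip\noindent\emph{Gaussian fact.} Suppose a standard Gaussian vector is observed through inner products with adaptively chosen vectors. Given the observations, its projection on the orthogonal complement of these vectors is standard Gaussian in that subspace.
\smallskip

Fix the seed, the depths and all rows except $\vb_i$. For each set $\mathcal P$ of at most $s$ non-exposing rounds, define a \emph{virtual run}. In the rounds of $\mathcal P$ it names row $i$ and returns $\vb_i^\top\vx_t$. In all other rounds it answers as if row $i$ did not exist. The player's rules and the estimator are extended measurably to answer sequences on which they are undefined. Let $\hat\vb_{\mathcal P}$ be the estimate in this run. If row $i$ is light and is named exactly in the rounds of $\mathcal P$, the true and virtual runs agree by induction on $t$, so $\hat\vb=\hat\vb_{\mathcal P}$.

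The virtual run sees $\vb_i$ through at most $s$ inner products. Put $p=k-s\ge k/2$, and suppose for a moment that $\vb_i$ is standard Gaussian. Project on $p$ unobserved orthonormal directions. The conditional density there is at most $(2\pi)^{-p/2}$, and a ball of radius $\eta$ has volume at most $(2\pi e/p)^{p/2}\eta^p$. Hence $\|\hat\vb_{\mathcal P}-\vb_i\|\le\eta$ would have probability at most $(\eta\sqrt{2e/k})^p$.

On $[-1,1]^k$ the Gaussian density is at least $(2\pi e)^{-k/2}$. The uniform density $2^{-k}$ therefore exceeds it by a factor of at most $(\pi e/2)^{k/2}\le5^p$. As $5\sqrt{2e}<12$, the probability under the true law is at most $(12\eta/\sqrt k)^p$. There are at most $(T+1)^s\le m^{2s}$ sets $\mathcal P$, and a union bound proves \eqref{eq:ball}. \qed

\section{Proof of Lemma~\ref{lem:nest}}\label{app:nest}
Property (i) holds for $f_{J+1}$. Assume it for $f_{j+1}$, and drop the index $j$ from $H,\phi,\vv,\vo$. From \eqref{eq:const} and $\|B\bar\vb\|\le k\sqrt n\le m^2$,
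\[
\|\vo-\vv\|\le\delta/8,\qquad\|\vo\|\le\sqrt m,\qquad r\le rK\le\delta/8.
\]
Write $f_{j+1}=\chi+\frac12\|\cdot\|^2$. Then
\[
\phi(\vz)=-\|\vv\|^2+\tfrac{\delta^2}8+r^2\chi\big(\tfrac{\vz-\vo}r\big)+\tfrac12\|\vz-\vo\|^2.
\]
So $\phi-\frac12\|\cdot\|^2$ is convex, with Lipschitz constant at most $rK+\|\vo\|\le K$. Taking the maximum with $H$ preserves both properties.

Let $R=\|\vz-\vv\|$. Using $\chi(\cdot)\le1+K\|\cdot\|$ and $\|\vz-\vo\|\le R+\delta/8$,
\begin{align}
\phi(\vz)+\|\vv\|^2&\le\tfrac{\delta^2}8+\tfrac{\delta^2}{64}+\tfrac\delta8\big(R+\tfrac\delta8\big)+\tfrac12\big(R+\tfrac\delta8\big)^2\notag\\
&\le\tfrac12R^2+\tfrac14\delta R+\tfrac16\delta^2.\label{eq:phi}
\end{align}
At $\vz=\boldsymbol0$ we have $R=\|\vv\|$, so $\phi(\boldsymbol0)\le1$. Since $H(\boldsymbol0)=0$, property (i) follows.

The convex function $D$ in \eqref{eq:Hlow} vanishes at $\vv$ and equals $\delta^2/2$ at distance $\delta$ from $\vv$. Hence $D(\vz)\ge\delta R/2$ for $R\ge\delta$, and
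\begin{equation}\label{eq:far}
H(\vz)+\|\vv\|^2\ge\tfrac12R^2+\tfrac12\delta R\qquad(R\ge\delta).
\end{equation}
Comparison with \eqref{eq:phi} gives $\phi(\vz)<H(\vz)$ for $R\ge\delta$.

By (i), the minimizer $\boldsymbol\zeta$ of $f_{j+1}$ has norm at most $K$, and $-K^2/2\le\min f_{j+1}\le1$. The point $\vz^*=\vo+r\boldsymbol\zeta$ minimizes $\phi$. Both $\vo$ and $\vz^*$ lie in $\cB_K$, where $H$ is $2K$-Lipschitz. With \eqref{eq:Hup},
\begin{align*}
H(\vz^*)+\|\vv\|^2&\le\delta^2/64+2rK^2=10\delta^2/128,\\
\phi(\vz^*)+\|\vv\|^2&\ge\delta^2/8-(rK)^2/2\ge15\delta^2/128.
\end{align*}
Thus $f_j(\vz^*)=\phi(\vz^*)$ and $\min f_j=\min\phi$. Since $f_j\ge\phi$, this proves (iii). Finally, $\min f_j+\|\vv\|^2\le\delta^2/8+r^2\le\delta^2/2$, while the right side of \eqref{eq:far} is at least $\delta^2$. This completes (ii). \qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
We bound the performance of the server on a random instance. Some realization is then at least as bad as the average.

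\emph{Embedding.} Let $f=\chi+\frac12\|\cdot\|^2$ with $\chi$ convex and $K$-Lipschitz, and put $Q=4UK$. Define
\begin{equation}\label{eq:embed}
F_1(\vw)=\frac G6\|\vw\|^2+\frac{UG}{3Q^2}\chi(Q\vw),
\end{equation}
with the subgradient induced by that of $f$, and $F_u(\vw)=\frac G6\|\vw\|^2$ for $u\ge2$. The second term of \eqref{eq:embed} is $(G/12)$-Lipschitz. So all objectives are $(G/3)$-strongly convex and satisfy \ref{A2}. Also
\begin{equation}\label{eq:scale}
F(\vw)=\frac{G}{48U^2K^2}\,f(Q\vw),
\end{equation}
and $\|\wopt\|\le K/Q\le1$, which gives \ref{A1}. The replies of users $u\ge2$ do not depend on $f$. The reply of user $1$ is determined by $f(Q\vw_t)$ and layers $d_t^1,\dots,L$ of the subgradient of $f$ there.

\smallskip
\emph{Part (a).} Take $f=H$ with $\beta=400\sqrt m$. A player of the row game can simulate the server. Apply Lemma~\ref{lem:row} with
\[
s=\lfloor k/(8\ln m)\rfloor,\qquad\eta=\sqrt k/96,
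\]
taking as the estimate of $\vb_i$ its conditional mean $\hat\vb_i$ given the seed and the answers. Since $s+1\ge\Lambda/(24\ln m)$, the right side of \eqref{eq:light} is at most $50T\ln m/(m\Lambda)\le1/4$. Since $m^{2s}\le e^{k/4}\le2^{k-s}$, the right side of \eqref{eq:ball} is at most $4^{-(k-s)}\le1/4$. Therefore
\[
\sum_{i=1}^n\E\|\vb_i-\hat\vb_i\|^2\ge n\eta^2/2.
\]

The rows are independent given the seed and the answers. This is the probabilistic counterpart of the product invariant in \cite{kerger}, and follows by induction on the round. An answer that names row $i$ specifies a function of $\vb_i$, which fixes $\va_i^\top\vz_t$. Given that value, it says only that every other row lies in its own half-space. Such conditioning preserves a product law.

Conditional variances therefore add. For $\hat\vz=Q\hat\vw$, which is a function of the seed and the answers,
\[
\tfrac12\E\|\hat\vz-\vv\|^2\ge\frac1{8n^2}\cdot\frac{n\eta^2}2=\frac{k}{384^2\,n}.
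\]
The rows are independent and centered, so $\E(\vb_i^\top\bar\vb)^2\le(k^2+nk)/n^2$ and $\E\|B\bar\vb\|^2\le2k$. Hence $\E\|\vo-\vv\|^2\le k/(2\beta^2)\le k/(320000\,n)$. By \eqref{eq:Hlow} and \eqref{eq:Hup},
\[
\E[H(\hat\vz)-\min H]\ge\frac{k}{3\cdot10^5\,n}.
\]
Now use \eqref{eq:scale} with $K=800\sqrt m$, together with $n\le m$ and $k\ge(M_1+\Lambda)/6$.

\smallskip
\emph{Part (b), one stage.} Use the constants \eqref{eq:const}, and let $T_0=\lfloor m\Lambda/240\rfloor<m^2$. Suppose a player chooses $\vz_1,\dots,\vz_{T_0+1}$, the last after $T_0$ answers. We claim that
\begin{equation}\label{eq:stage}
\prob\big[\|\vz_t-\vv\|<\delta\text{ for some }t\le T_0+1\big]\le1/8.
\end{equation}
Take $s=\lfloor k/2\rfloor$, so that $s+1\ge\Lambda/6$. By \eqref{eq:light}, some fixed row $i$ fails to be light with probability at most $15T_0/(m\Lambda)\le1/16$. If $\|\vz_t-\vv\|<\delta$, then
\[
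\hat\vb=-2n\vx_t-\sum_{i'\ne i}\vb_{i'}
\]
is within $2m\delta$ of $\vb_i$. Apply \eqref{eq:ball} to each of the at most $m^2$ values of $t$. Since $s\le k-s$, the probability that this happens while row $i$ is light is at most
\[
m^2(24m^3\delta)^{k-s}\le24m^5\delta=1/16.
\]
This proves \eqref{eq:stage}.

\smallskip
\emph{Part (b), levels.} Let $J\ge1$ be the integer part in \eqref{eq:low}, and embed $f=f_1$. Since $m\ge8$, we have $1/r=81\cdot2^{41}m^{24}\le m^{40}$, and hence $r^{2J}\ge\varepsilon U^2$. For a model $\vw$ put
\[
\vz^{(1)}=Q\vw,\qquad\vz^{(j+1)}=(\vz^{(j)}-\vo_j)/r.
\]
The \emph{level} of $\vw$ is the largest $j\in\{0,\dots,J\}$ such that $\|\vz^{(i)}-\vv_i\|<\delta$ for all $i\le j$.

Suppose the level is $i<J$. Lemma~\ref{lem:nest}(ii),(iii) and \eqref{eq:scale} give
\[
F(\vw)-F(\wopt)\ge\frac{G\,r^{2J-2}\delta^2}{96U^2K^2}=\frac{G\,r^{2J-1}}{3U^2}>\varepsilon G.
\]
So a successful output has level $J$. Moreover, by Lemma~\ref{lem:nest}(ii), the value and chosen subgradient of $f_{i+1}$ at $\vz^{(i+1)}$ are those of $H_{i+1}$. The reply at a model of level $i$ thus depends on the matrices only through $B_1,\dots,B_{i+1}$.

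\smallskip
\emph{Part (b), all stages.} Set $\vw_{T+1}=\hat\vw$. Let $t_j$ be the first $t$ for which $\vw_t$ has level at least $j$, with $t_j=\infty$ if there is none. Then $t_0=1$. Call stage $j$ \emph{fast} if $t_j<\infty$ and $t_j-t_{j-1}\le T_0$.

Fix $j$. Whether a model has level at least $j-1$ is decided by $B_1,\dots,B_{j-1}$, and the replies before round $t_{j-1}$ involve only these matrices. Condition on them, on the seed, and on a run up to the choice of $\vw_{t_{j-1}}$ with $t_{j-1}<\infty$. Then $B_j$ and the depths from round $t_{j-1}$ onward retain their original joint law.

A player of the row game for $B_j$ can continue this run. For each model chosen by the server, it plays $\vz^{(j)}$. If the level is below $j-1$, it computes the reply from the known matrices. Otherwise it computes the reply as if $f_j=H_j$, using the answer of the game. These replies are correct until a model of level at least $j$ appears, and such a model has $\|\vz^{(j)}-\vv_j\|<\delta$. By \eqref{eq:stage}, stage $j$ is fast with probability at most $1/8$.

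If the server succeeds, then $\sum_j(t_j-t_{j-1})\le T\le Jm\Lambda/480$. A stage that is not fast lasts at least $T_0+1\ge m\Lambda/240$ rounds, so at least $J/2$ stages are fast. The expected number of fast stages is at most $J/8$. Markov's inequality bounds the success probability by $1/4$. \qed

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}
The points $\vz_j$ and $\vz_j+h\ve_i$ are within $Sh\sqrt m\le\theta$ of $\vc_j\in\cB_1$, so they lie in $\cB_2$. Write $g_i$ for entry $i$ of $\vg$. Convexity gives
\[
g_i(\vz_j)\le\frac{F(\vz_j+h\ve_i)-F(\vz_j)}h\le g_i(\vz_j+h\ve_i).
\]
Averaged over entry $i$ of $\boldsymbol\xi_j$, the difference of the outer terms telescopes and is at most $2G/S$. Hence
\[
\E\sum_{j\le N}\|\hat\vg_j-\vg(\vz_j)\|\le2NmG/S\le\theta G/6.
\]
With probability at least $5/6$, all these errors are at most $\theta G$, and then $\|\hat\vg_j\|\le2G$. Assume this event.

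We claim that each $\vw\in\cB_1$ has an index $j$ with
\begin{equation}\label{eq:cert}
\hat\vg_j^\top(\vz_j-\vw)\le6\theta G.
\end{equation}
This is clear if some $\hat\vg_j$ vanishes. Otherwise we use Gr\"unbaum's theorem \cite{grunbaum}: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. As $(1-1/e)^N<\theta^m$, the set $(1-\theta)\vw+\theta\cB_1\subseteq\cB_1$ has a point $\vw'$ outside $\mathcal K_N$. Thus $\hat\vg_j^\top(\vc_j-\vw')<0$ for some $j$. Now \eqref{eq:cert} follows from $\|\vw-\vw'\|\le2\theta$ and $\|\vz_j-\vc_j\|\le\theta$.

By the minimax theorem for bilinear functions on compact convex sets, the chosen $\boldsymbol\lambda$ satisfies $\sum_j\lambda_j\hat\vg_j^\top(\vz_j-\vw)\le6\theta G$ on all of $\cB_1$. Since $\|\vz_j-\wopt\|\le3$,
\begin{align*}
F\Big(\sum_j\lambda_j\vz_j\Big)-F(\wopt)&\le\sum_j\lambda_j\vg(\vz_j)^\top(\vz_j-\wopt)\\
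&\le9\theta G.
\end{align*}
Rounding moves the point by at most $\theta$, keeps it in $\cB_2$, and raises the error to at most $10\theta G=\varepsilon G$.

A waiting step exceeds $t$ rounds with probability at most $\min\{1,Ue^{-q_lt}\}$, so its mean is at most $1+(1+\ln U)/q_l$. The expected total number of rounds is therefore at most $(2+\ln U)\Lambda N$. Abort after six times this number. By Markov's inequality, this adds at most $1/6$ to the failure probability. \qed

\section{Proof of Corollary~\ref{cor:smooth}}\label{app:smooth}
Take the instance of the form \eqref{eq:embed} given by Theorem~\ref{thm:low}(b). We replace $F_1$ by a smooth function with the same replies on the finite set $\mathcal G=\cB_2\cap h\mathbb Z^m$. This is a simple case of smooth convex interpolation \cite{taylor}, which we prove directly.

The function $P=F_1-\frac G8\|\cdot\|^2$ is $(G/12)$-strongly convex, and its subgradients on $\cB_2$ have norm at most $G/6+G/12=G/4$. For $\vw\in\mathcal G$, let $\ell_{\vw}$ be the affine minorant of $P$ at $\vw$ given by the chosen subgradient, and let $P_0=\max_{\vw\in\mathcal G}\ell_{\vw}$. For distinct $\vw,\vw'\in\mathcal G$, strong convexity gives $\ell_{\vw}(\vw)-\ell_{\vw'}(\vw)\ge Gh^2/24$. The slopes differ by at most $G/2$. Hence $P_0=\ell_{\vw}$ within distance $h^2/12$ of $\vw$.

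Put $\sigma=\min\{h^2,\varepsilon\}/12$ and $\tilde P(\vw)=\E P_0(\vw+\boldsymbol\xi)$, with $\boldsymbol\xi$ uniform on $[-\sigma/\sqrt m,\sigma/\sqrt m]^m$. Then $\tilde P$ is convex and $(G/4)$-Lipschitz. At each $\vw\in\mathcal G$ its value and gradient are those of $\ell_{\vw}$. The laws of $\vw+\boldsymbol\xi$ and $\vw'+\boldsymbol\xi$ differ in total variation by at most $m\|\vw-\vw'\|/(2\sigma)$. So $\nabla\tilde P=\E\nabla P_0(\cdot+\boldsymbol\xi)$ is Lipschitz with constant $Gm/(4\sigma)$.

Replace $F_1$ by $\tilde P+\frac G8\|\cdot\|^2$, and call the new average $\tilde F$. All objectives have the stated convexity and smoothness constants and satisfy \ref{A2}. Since $\tilde F=\tilde P/U+\frac\rho2\|\cdot\|^2$ for some $\rho\ge G/4$, its minimizer lies in $\cB_1$. The run of the server is unchanged, and $\tilde F(\hat\vw)=F(\hat\vw)$. Finally, $\tilde P\le P+G\sigma/4$ gives $\min\tilde F\le\min F+\varepsilon G/2$. An error of at most $\varepsilon G/2$ for $\tilde F$ is therefore an error of at most $\varepsilon G$ for $F$. \qed

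\section{Proof of Theorem~\ref{thm:ls}}\label{app:ls}
\emph{Part (a).} Broadcast $\vw_t=(\alpha_t,\alpha_t^2,\dots,\alpha_t^m)$ with $\alpha_t=1/(t+1)$. By the Vandermonde determinant, the first $M$ coordinates of any $M+1$ of these points are affinely independent.

Fix $u$. We recover the rows of $A_u$ and the entries of $\vc_u$ layer by layer, from $L$ down to $1$. Suppose this has been done for the layers after $l$. By symmetry, the rows of layer $l$ are known in all columns beyond $M_l$. After subtracting this known contribution, layer $l$ of $A_u\vw-\vc_u$ is an affine function of the first $M_l$ coordinates. On $\mathcal E_T$ it has been observed at $M_l+1$ affinely independent points, which determine it. The server thus learns every objective, and hence $\wopt$.

\smallskip
\emph{Part (b).} Draw the pairs $(A_u,\vc_u)$ independently and uniformly from an open neighborhood of $(\frac G3I,\boldsymbol0)$, among symmetric matrices and vectors, small enough that \ref{A1}--\ref{A2} hold. Fix the seed and a depth sequence outside $\mathcal E_T$, so that $N_l^u\le M:=M_l$ for some $u$ and $l$. By Fubini's theorem it suffices to show that $\hat\vw\ne\wopt$ almost surely.

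Reveal all coefficients except the leading $M\times M$ block of $A_u$ and the first $M$ entries of $\vc_u$. Write $\vw=(\vx,\vy)$ with $\vx\in\R^M$, and let $\Phi(\vx)=\min_{\vy}F(\vx,\vy)$. Then $\Phi$ is $1/U$ times the hidden quadratic plus a known one. Its linear and quadratic coefficients thus have a joint density. Only the rounds with $d_t^u\le l$ are informative, and each reveals at most $\nabla\Phi$ at one point. We may therefore assume that the server learns $\nabla\Phi$ at $M$ adaptive points $\vx_1,\dots,\vx_M$ and must output the minimizer $\vx^*$ of $\Phi$.

Extend the server's rules measurably to all replies. An event that is null for standard Gaussian coefficients is null under every density. By the Gaussian fact in Appendix~\ref{app:row}, it is thus enough to show that each event below is Lebesgue-null in the affine space $\mathcal V_t$ of quadratics, taken modulo constants, that agree with the first $t$ replies. All events are restricted to strictly convex $\Phi$.

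Let $\mathcal A_t$ be the affine hull of $\vx_1,\dots,\vx_t$, with $\mathcal A_0=\emptyset$. We show by induction that $\vx^*\notin\mathcal A_t$ almost surely for $t\le M$. Let $t<M$. The first $t$ replies determine $\mathcal A_{t+1}$, whose dimension is less than $M$. Let $\lambda$ be a nonconstant affine function that vanishes on it. Consider $\Phi\in\mathcal V_t$ with $\vx^*\notin\mathcal A_t$ and $\lambda(\vx^*)=0$. Choose an affine $\ell$ that vanishes on $\mathcal A_t$ and has $\ell(\vx^*)=1$. Then $\Phi+\tau\ell\lambda\in\mathcal V_t$ for all $\tau$, and its minimizer $\vx^*_\tau$ satisfies
\[
\frac{d}{d\tau}\lambda(\vx^*_\tau)\Big|_{\tau=0}=-\nabla\lambda^\top(\nabla^2\Phi)^{-1}\nabla\lambda\ne0.
\]
Such $\Phi$ are therefore regular zeros of a smooth function on an open subset of $\mathcal V_t$, and they form a null set. This completes the induction.

Let $\hat\vx$ be the output. If $\hat\vx\in\mathcal A_M$, it is almost surely wrong. Otherwise choose an affine $\ell$ that vanishes on $\mathcal A_M$ and has $\ell(\hat\vx)=1$. Adding $\tau\ell^2$ preserves $\mathcal V_M$ and changes $\nabla\Phi(\hat\vx)$ by $2\tau\nabla\ell$, where $\nabla\ell\neq\boldsymbol0$. So $\nabla\Phi(\hat\vx)=\boldsymbol0$ holds at most on a proper affine subspace of $\mathcal V_M$, which is null.

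\smallskip
\emph{Part (c).} Let $b=m/L$ and $\mu=T/(L+1)$. The hypothesis reads $\mu-b\ge\sqrt{2ab}+2a$, which implies $(\mu-b)^2\ge2a\mu$. The count $N_l^u$ is binomial with mean $l\mu$. By the Chernoff bound,
\[
\prob[N_l^u\le lb]\le\exp\Big(-\frac{l(\mu-b)^2}{2\mu}\Big)\le e^{-la}.
\]
Summing over $u$ and $l$ gives $1-\prob[\mathcal E_T]\le2Ue^{-a}=\eta$. Conversely, Markov's inequality gives
\[
\prob[\mathcal E_T]\le\prob[N_L^1\ge m+1]\le\frac{TL}{(L+1)(m+1)},
\]
which proves the necessary condition. \qed

\begin{thebibliography}{99}
\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{bonawitz} K. Bonawitz \emph{et al.}, ``Towards federated learning at scale: System design,'' in \emph{Proc. MLSys}, 2019.
\bibitem{salf} N. Lang, A. Cohen, and N. Shlezinger, ``Stragglers-aware low-latency synchronous federated learning via layer-wise model updates,'' arXiv:2403.18375, 2024.
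\bibitem{adel} A. Goren, N. Lang, N. Shlezinger, and A. Cohen, ``Adaptive deadline and batch layered synchronized federated learning,'' arXiv:2505.23973, 2025.
\bibitem{embracing} S. Lee \emph{et al.}, ``Embracing federated learning: Enabling weak client participation via partial model training,'' arXiv:2406.15125, 2024.
\bibitem{rpt} R. Szlendak, E. Gasanov, and P. Richt\'arik, ``Understanding progressive training through the framework of randomized coordinate descent,'' arXiv:2306.03626, 2023.
\bibitem{dropmuon} K. Gruntkowska, Y. Maziane, Z. Qu, and P. Richt\'arik, ``Drop-Muon: Update less, converge faster,'' arXiv:2510.02239, 2025.
\bibitem{ny} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{bgp} G. Braun, C. Guzm\'an, and S. Pokutta, ``Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
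\bibitem{acharya} J. Acharya, C. L. Canonne, P. Mayekar, and H. Tyagi, ``Information-constrained optimization: Can adaptive processing of gradients help?'' arXiv:2104.00979, 2021.
\bibitem{bkm} A. Basu, P. Kerger, and M. Molinaro, ``Tight lower bounds for binary first-order oracles for convex optimization,'' arXiv:2511.02082, 2025.
\bibitem{kerger} P. Kerger, ``Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values,'' arXiv:2607.13335, 2026.
\bibitem{zhang} H. Zhang, C. Zhang, Z. Qi, and Z. Lin, ``Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization,'' arXiv:2607.16558, 2026.
\bibitem{levin} A. Yu. Levin, ``On an algorithm for the minimization of convex functions,'' \emph{Soviet Math. Dokl.}, vol. 6, 1965.
\bibitem{newman} D. J. Newman, ``Location of the maximum on unimodal surfaces,'' \emph{J. ACM}, vol. 12, 1965.
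\bibitem{lsv} Y. T. Lee, A. Sidford, and S. S. Vempala, ``Efficient convex optimization with membership oracles,'' in \emph{Proc. COLT}, 2018.
\bibitem{nor} A. Nemirovski, S. Onn, and U. G. Rothblum, ``Accuracy certificates for computational problems with convex structure,'' \emph{Math. Oper. Res.}, vol. 35, 2010.
\bibitem{parking} A. G. Konheim and B. Weiss, ``An occupancy discipline and applications,'' \emph{SIAM J. Appl. Math.}, vol. 14, 1966.
\bibitem{powell} M. J. D. Powell and Ph. L. Toint, ``On the estimation of sparse Hessian matrices,'' \emph{SIAM J. Numer. Anal.}, vol. 16, 1979.
\bibitem{braverman} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' in \emph{Proc. COLT}, 2020.
\bibitem{grunbaum} B. Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, vol. 10, 1960.
\bibitem{taylor} A. B. Taylor, J. M. Hendrickx, and F. Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol. 161, 2017.
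\end{thebibliography}

\end{document}
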